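# Information-Theoretic Fairness with a Bounded Query Budget: The Computational Price of Perfect Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation needed to produce a fair representation. An encoder observes a sensitive attribute $S$, data $X$ and an $n$-bit task $T$. It releases $Y$ to maximize $I(Y;T)$ subject to the parity constraint $I(Y;S)\le\epsilon$ and the rate constraint $I(Y;X)\le r$. It accesses the source through an oracle for prefix probabilities and conditional samples, and makes at most $q$ queries on average.

For $0\le\epsilon\le1$, $r\ge1$ and $q\ge n^{15}$, we give a formula for the trade-off between utility, leakage, rate and queries. The formula depends only on the joint law of three information densities, one of which is a minimum over cuts of $T$. It is achievable within $o(n)$ bits on every source. For every integer-valued law satisfying a size condition, we construct sources on which no encoder described by fewer than $2^n$ bits exceeds it by more than $O(\log n)$.

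As a consequence, perfect parity can be exponentially harder than bounded parity in this oracle model. For $\epsilon>0$, $2n+2$ queries always come within $\log(1/\epsilon)+O(\log n)$ bits of the unrestricted optimum. For $\epsilon=0$ and $r=1$, there are sources whose optimum is $n/2-o(n)$, while encoders with such descriptions and $2^{o(n)}$ queries obtain only $o(n)$.

## I. Introduction

Consider an agent who holds data $X$, a task variable $T$ and a sensitive attribute $S$. For instance, $X$ may be a medical record, $T$ a treatment plan and $S$ a genetic profile. The agent publishes a representation $Y$ that should be informative about $T$ while revealing little about $S$ or $X$.

Zamani, Changizi, Thobaben and Skoglund [1] formalize this goal as

$$g^r_\epsilon(P_{S,X,T})=\sup\{I(Y;T):\ I(Y;S)\le\epsilon,\ I(Y;X)\le r\},\tag{1}$$

where the supremum is over all $P_{Y|S,X,T}$. They ask what is gained by relaxing perfect parity ($\epsilon=0$), and they seek designs of low complexity. Their upper bound is $\min\{H(T|S)+\epsilon,\ H(T|X)+r\}$. Their lower bounds for $\epsilon=0$ are at most $H(T|S,X)+r$, which can be much smaller.

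We show that these matters are closely connected. Let $T$ have $n$ bits and let $r\ge1$. With unlimited computation, allowing up to one bit of leakage gains only $o(n)$ bits of utility. With subexponentially many queries to the source, it can gain almost $n/2$ bits. On the sources where this happens, $H(T|S,X)+r$ is, to first order, the limit of perfectly fair encoders with such a budget.

### A. Prior work on fairness mechanism design

Fair representations originate in [3], and a mutual information formulation with a compression term appears in [4]. Problem (1) was studied for $\epsilon=0$ in [2] and for general $\epsilon$ in [1]. Both papers use functional representation lemmas and randomized response, and their mechanisms are built from the full joint distribution. To our knowledge, the query complexity of (1) has not been determined before.

### B. Prior work on privacy mechanism design

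Functional representations were applied to privacy in [5], [6]. Without the rate constraint, the Strong Functional Representation Lemma [7] gives the optimal utility under perfect parity up to a logarithmic term. Sharper bounds appear in [8], [9].

Deciding whether the utility $H(T|S)$ is exactly attainable is NP-complete [10], and computing the privacy funnel is NP-hard [11]. These results take a probability table as input and concern exact values or small errors. We study losses of order $n$ when the table is too large to read. Hardness results for channel simulation, such as [12], concern generating $T$ from $S$ and independent noise. A fair encoder is already given $T$ and need not solve that problem.

Several of our tools have classical origins. Hashing to a length set by an information density appears in [13], and one hash serving two conditions appears in [14]. A loss logarithmic in the inverse error is unavoidable for extractors that do not know the source [15]; our converse allows the encoder to see $S$ and query the source. Hashing of prefixes is sequential binning [16]. Our correction step combines maximal coupling [17] with the pseudo-marginal idea [18]. The separation is similar in spirit to the oracle separation of perfect and statistical zero knowledge [19], and our treatment of source-dependent encoders is a form of presampling [20].

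### C. Contributions

- Section II collects three elementary lemmas.
- Section III introduces the query-bounded version of (1) and a family of hard sources.
- Section IV gives the trade-off formula, a design that attains it up to $o(n)$ on every source (Theorem 1), and a matching converse for the hard family (Theorem 2). It then compares perfect and bounded parity.

Section V concludes, and the appendices contain the complete proofs.

## II. Preliminaries and Background

Logarithms are binary, $u^+=\max\{u,0\}$, $[n]=\{1,\dots,n\}$, and $t^j$ is the length-$j$ prefix of $t$. Throughout, $n\ge2$ and constants in $O(\cdot)$ are absolute. The distance between two laws is their total variation distance.

Write $\imath(Y;Z)=\log\frac{P(Y|Z)}{P(Y)}$. If $\mathbb E\,2^V\le1$, then $\mathbb EV^+\le\mathbb E\log(1+2^V)\le1$. Taking $V=-\imath(Y;Z)$ gives

$$\mathbb E\,\imath(Y;Z)^+\le I(Y;Z)+1.\tag{2}$$

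**Lemma 1.** *For discrete $Y,Z,Z'$ and any probability kernel $Q(y|z,z')$,*

$$\mathbb E\Big[\frac{Q(Y|Z,Z')}{P(Y)}\,P(Z'|Z)\,2^{-\imath(Y;Z)}\Big]\le1 .$$

*Proof.* Since $P(y|z)\ge P(z'|z)P(y|z,z')$, the integrand is at most $Q(Y|Z,Z')/P(Y|Z,Z')$. ∎

Let $\mathsf U$ be the uniform law on the set $\mathcal Y$ of pairs $(\mathbf R,W)\in\mathbb F_2^{2n\times(n+1)}\times\mathbb F_2^{2n}$. For a string $v$ of length at most $n$, let $h_i(v)$ be the inner product of row $i$ of $\mathbf R$ with the padded string $v10\cdots0$.

A *schedule* is a map $\pi:[2n]\to[n]\cup\{\infty\}$, and $|\pi|$ is the number of $i$ with $\pi(i)<\infty$. To *hash $t$ with schedule $\pi$*, draw $\mathbf R$ uniformly, set $W_i=h_i(t^{\pi(i)})$ when $\pi(i)<\infty$, and fill the other positions with fair bits. The result is uniform on a fraction $2^{-|\pi|}$ of $\mathcal Y$. Let $u_{t,\pi}$ be its density with respect to $\mathsf U$.

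**Lemma 2.** *We have $\mathbb E_{\mathsf U}[u_{t,\pi}u_{t',\pi'}]=2^{\nu}$, where the overlap $\nu$ is the number of $i$ with $\pi(i)=\pi'(i)<\infty$ and $t^{\pi(i)}=t'^{\,\pi(i)}$.*

*Proof.* The rows are independent. In each row, one equation $W_i=h_i(v)$ has probability $1/2$, and two equations with different strings have joint probability $1/4$. ∎

The next lemma makes a variable exactly uniform using only unbiased estimates of probabilities.

**Lemma 3.** *Let $M$ be a random label, $\mathcal M$ a finite set of its values, and $\mathsf Q=\mathsf U\times P_\Xi$. For each $m\in\mathcal M$, suppose that $(Z,\Xi)$ has subprobability density $f_m$ with respect to $\mathsf Q$ on the event $\{M=m\}$. Let $0\le\tilde f_m\le f_m$, and let $p_m(\Xi)\in[0,1]$ satisfy $\mathbb E_{\mathsf Q}\,p_m=\mathbb P(M=m)$.*

*When $M=m\in\mathcal M$, keep $(Z,\Xi)$ with probability $\min\{\tilde f_m,p_m\}/f_m$. Otherwise, draw pairs from $\mathsf Q$ repeatedly, stopping at each with probability $(p_m-\tilde f_m)^+$.*

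*Then the final $Z$ has law $\mathsf U$ given $M=m$. The probability of a replacement is $\sum_m\mathbb E_{\mathsf Q}(p_m-\tilde f_m)^+$, and the expected number of new draws is at most $|\mathcal M|$.*

*Proof.* Let $\delta_m=\mathbb E_{\mathsf Q}(p_m-\tilde f_m)^+$. This is both the probability of a replacement with label $m$ and the stopping probability of each new draw. The final density on $\{M=m\}$ is therefore $\min\{\tilde f_m,p_m\}+(p_m-\tilde f_m)^+=p_m$, which does not depend on $Z$. Each $m$ with $\delta_m>0$ contributes $\delta_m/\delta_m=1$ expected draw. ∎

## III. Problem Formulation

A *source* is a law $P$ of $(S,X,T)$, where $S$ and $X$ have finite alphabets and $T\in\{0,1\}^n$. A *query* names an event $\mathcal E$ that fixes a prefix of $T$, possibly empty, and may also fix $S$, $X$ or both. The oracle returns $P(\mathcal E)$ and, if this is positive, a fresh sample from $P(\cdot|\mathcal E)$.

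An *encoder* is a randomized procedure that receives $(S,X,T)$, queries the oracle adaptively, and outputs a discrete $Y$. It is *$(\epsilon,r,q)$-admissible* for $P$ if

$$I(Y;S)\le\epsilon,\qquad I(Y;X)\le r,\qquad\mathbb E[\text{number of queries}]\le q .$$

**Remark 1.** As in [1], no Markov chain is imposed. The oracle supplies everything an autoregressive model of $T$ would supply, conditioned on $S$, on $X$ or on both. Computation between queries is free, so a query lower bound also bounds the running time of oracle algorithms.

Define

$$A_j=\log\frac1{P(T^j|S)},\qquad B_j=\log\frac1{P(T^j|X)},\qquad A=A_n,\qquad B=B_n,$$

and the *cut information*

$$C=\min_{0\le j\le n}\,\{B_j+A-A_j\}.\tag{3}$$

Thus $C$ is the log-loss of predicting $T$ first from $X$ and then from $S$, with the best switching point. We have $0\le C\le\min\{A,B\}$. The law of $(A,B,C)$ is the *profile* of the source. Evaluating $(A,B,C)$ at one point takes $2n+2$ queries.

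**Example 1 (Scrambled erasure sources).** Let $\Lambda$ be a law on pairs $(\mathcal I,\mathcal J)$ of subsets of $[n]$. A *table* $F$ has one row $F_\sigma$ for each $\sigma\in\{0,1\}^{11n}$. Each row assigns a bit to every string of length less than $n$.

Draw $(\mathcal I,\mathcal J)\sim\Lambda$, a uniform $\Sigma\in\{0,1\}^{11n}$ and a uniform $T$, independently. Set

$$D_i=\begin{cases}T_i\oplus F_\Sigma(T^{i-1}),&i\in\mathcal I\setminus\mathcal J,\\ T_i,&i\in\mathcal I\cap\mathcal J,\end{cases}$$

$$S=(\mathcal I,\mathcal J,\Sigma,D),\qquad X=(\mathcal I,\mathcal J,T_{\mathcal J}).$$

Call this source $P_{\Lambda,F}$. Given $(\mathcal I,\mathcal J,\Sigma)$, the map $T\mapsto(D,T_{[n]\setminus\mathcal I})$ is a triangular bijection. Hence $D$ is uniform, the law of $S$ does not depend on $F$, and

$$A_j=|[j]\setminus\mathcal I|,\qquad B_j=|[j]\setminus\mathcal J|.$$

In particular, the profile does not depend on $F$.

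Every law on integer triples satisfying

$$0\le C\le\min\{A,B\},\qquad A+B-C\le n\tag{4}$$

arises in this way. Put the first $A-C$ positions in $\mathcal J$ only, the next $B-C$ in $\mathcal I$ only, the next $C$ in neither set, and the rest in both. For this choice, $\mathbb EC=H(T|S,X)$.

## IV. Main Results

With the convention $\log(1/0)=\infty$, define the rate needed to release $k$ useful bits as

$$\rho(k)=\begin{cases}(k-B)^+,&k\le A-\log(1/\epsilon),\\[2pt] \big(k-\min\{B,\ C+\log q\}\big)^+,&\text{otherwise}.\end{cases}$$

The trade-off formula is

$$G^r_{\epsilon,q}=\sup\{\mathbb EJ:\ 0\le J\le A,\ \mathbb E\rho(J)\le r\},\tag{5}$$

where $J$ ranges over randomized functions of $(A,B,C)$. It depends on the source only through the profile.

For $u\ge0$ we have $\rho((k-u)^+)\le(\rho(k)-u)^+$. Subtracting a fixed fraction of $\rho(J)$ from $J$ therefore gives

$$G^{r+u}_{\epsilon,q}\le G^r_{\epsilon,q}+u.\tag{6}$$

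For $\epsilon\in\{0,1\}$, $\rho(k)$ has the form $(k-B')^+$ on $[0,A]$. The optimal $J$ then interpolates between $\min\{A,B'\}$ and $A$, so

$$G^r_{0,q}=\min\big\{H(T|S),\ r+\mathbb E\min\{A,B,C+\log q\}\big\},\tag{7}$$

$$G^r_{1,q}=\min\big\{H(T|S),\ r+\mathbb E\min\{A,B\}\big\}.\tag{8}$$

**Theorem 1 (Achievability).** *Let $0\le\epsilon\le1$, $r\ge1$ and $q\ge n^{15}$. For every profile there is an encoder with $2n(n+2)$ output bits that, on every source with this profile, is $(\epsilon,r,q)$-admissible and satisfies*

$$I(Y;T)\ge G^r_{\epsilon,q}-O\Big(\sqrt n+\frac n{\log q}\Big).$$

**Theorem 2 (Converse).** *There is an absolute constant $c_0$ with the following property. Let $0\le\epsilon\le1$, $r\ge0$ and $q\ge1$, and fix any $\Lambda$ and any encoder. The fraction of tables $F$ for which the encoder is $(\epsilon,r,q)$-admissible for $P_{\Lambda,F}$ and*

$$I(Y;T)>G^r_{\epsilon,q}+3\log n+c_0$$

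*is less than $2^{-4^n}$.*

*Sketch of proof.* The complete proofs are in Appendices A and B.

If $k\le A-\log(1/\epsilon)$, a hash of $T$ with about $k$ bits is already fair enough. For larger $k$ the encoder hashes prefixes of $T$, lagging about $\log q$ bits behind $A_j$. About $q$ prefixes then remain compatible with the output. The encoder lists them and removes its bias exactly with Lemma 3. The cost is that early output bits depend only on early bits of $T$, which $X$ may predict. This produces the cut term (3).

For the converse, a representation that beats (5) yields a sparse list that often contains $T$. We count the prefixes that have a continuation in this list consistent with $S$. The true $T$ adds one to the count. Parity forces the encoder to offset this excess, and its queries are too few to do so. ∎

**Corollary 1.** *Let $0\le\epsilon\le1$, $r\ge1$ and $q\ge n^{15}$, and fix an integer-valued profile satisfying (4). The largest utility that one admissible encoder can guarantee on all sources with this profile is $G^r_{\epsilon,q}\pm O(\sqrt n+n/\log q)$. Moreover, there is a single such source on which every admissible encoder described by fewer than $2^n$ bits has utility at most $G^r_{\epsilon,q}+3\log n+c_0$.*

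*Proof.* Combine Example 1 with Theorems 1 and 2. For the last claim, take a union bound over the fewer than $2^{2^n}$ descriptions in any fixed description language. ∎

The last claim covers encoders that are trained on the source, whatever the cost of the training.

**Corollary 2.** *Let $0<\epsilon\le1$ and $r\ge1$. For every source there is an $(\epsilon,r,2n+2)$-admissible encoder, depending only on the profile, with*

$$I(Y;T)\ge g^r_\epsilon-\log(1/\epsilon)-O(\log n).$$

*Furthermore, $g^r_\epsilon-g^r_0=O(\sqrt n)$.*

*Proof.* Let $Y$ be feasible in (1). Apply Lemma 1 with $Q=P_{Y|T}$, $Z'=T$, and $Z=S$ or $Z=X$. Together with (2), this gives

$$\mathbb E(\imath(Y;T)-A)^+\le3,\qquad\mathbb E(\imath(Y;T)-B)^+\le r+2.\tag{9}$$

Hence $g^r_\epsilon$ exceeds (8) by at most $5$. Step 6 of Appendix A attains (8) within $\log(1/\epsilon)+O(\log n)$, which proves the first claim. For the second, apply Theorem 1 with $\epsilon=0$ and $q\ge2^n$ so large that (7) equals (8). ∎

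**Remark 2.** For fixed $(s,x)$, we have $2^{-C}\le\sum_jP(t^j|x)P(t|t^j,s)$, and the sum of this over $t$ is at most $n+1$. Gibbs' inequality gives

$$\mathbb EC\ge H(T|S,X)-\log(n+1).$$

The lower bounds of [1, Theorem 1] are all at most $\min\{H(T|S),\ H(T|S,X)+r\}$. By (7), for $r\ge1$ polynomially many queries attain this value within $o(n)$ on every source, with perfect parity. On the sources at the end of Example 1, $2^{o(n)}$ queries cannot guarantee more, up to $o(n)$. The gap between this value and the optimum on those sources is therefore computational.

**Example 2 (Exponential separation).** Let $n=2k$, $\mathcal J=[k]$ and $\mathcal I=[n]\setminus[k]$. Then $X$ is the first half of $T$, and $S$ specifies how the second half is computed from the first. Here $A=B=k$ and $C=0$.

Let $\log q<k$. The optimum in (5) time-shares between $J=\max\{k-\log(1/\epsilon),\log q\}$, which needs no rate, and $J=k$, which needs rate $k-\log q$. Thus

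$$G^r_{\epsilon,q}=k-\min\Big\{\log\frac1\epsilon,\ k-\log q\Big\}\Big(1-\frac r{k-\log q}\Big)^+ .$$

Take $r=1$, and extend the union bound of Corollary 1 over $q=1,2,4,\dots,2^n$. We obtain one source with the following three properties. The middle row applies to encoders described by fewer than $2^n$ bits.

| Leakage | Queries | Best utility |
|---|---|---|
| $0$ | unlimited | $n/2-O(\sqrt n)$ |
| $0$ | $q$ | at most $\log q+O(\log n)$ |
| $2^{-\sqrt n}$ | $2n+2$ | $n/2-O(\sqrt n)$ |

**Example 3.** Exchange $\mathcal I$ and $\mathcal J$ in Example 2. All joint entropies of $S$, $X$ and $T$ stay the same, but now $C=k$. Theorem 1 gives utility $n/2-o(n)$ with perfect parity, $r=1$ and polynomially many queries. These entropies therefore cannot determine the trade-off.

**Remark 3.** Formula (5) is achievable on every source, but particular sources may allow more. If $F\equiv0$ in Example 2, the XOR of the two halves of $T$ is independent of $S$, is independent of $X$, and has utility $k$ without any query.

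## V. Conclusion

We have determined, to first order and in the worst case over the sources of Corollary 1, how the utility of a fair representation depends on leakage, rate and oracle queries. Under perfect parity and a subexponential query budget, the governing quantity is the cut information (3). Any leakage $\epsilon=2^{-o(n)}$ removes this obstruction. Our converse is an oracle bound. Whether the same separation holds for sources given by small circuits, under a standard hardness assumption, remains open.

## Appendix A

*Proof of Theorem 1.* We may assume that $n$ exceeds an absolute constant, since otherwise a constant output suffices. Set

$$\ell=\lceil\log(6n^8)\rceil,\qquad d=\big\lceil\min\{\sqrt n,\tfrac1{20}\log q\}\big\rceil,$$

$$\lambda=\log q-2d-\log(30n^5),\qquad\tau=2\ell+1+\log q-\lambda .$$

Then $\lambda\ge\ell$ and $\tau=O(d+\log n)$. By (6), there is a rule $J$ with $0\le J\le A$, $\mathbb E\rho(J)\le r-1$ and $\mathbb EJ\ge G^r_{\epsilon,q}-2$.

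**Step 1: The encoder.** The *checkpoints* are the positive multiples of $d$ below $n$, together with $n$. When $A\le2n$, define

$$K_j=d\Big\lfloor\frac{(A_j-\lambda)^+}d\Big\rfloor\ \text{ for checkpoints }j<n,\qquad K_n=\lfloor(A-\ell)^+\rfloor .$$

These numbers are nondecreasing, and $K_j$ depends only on $(s,t^j)$. The *tree schedule* $\pi_{s,t}$ maps $i\le K_n$ to the first checkpoint $j$ with $K_j\ge i$, and maps all other $i$ to $\infty$.

The encoder computes $(A,B,C)$ and draws $J$. It sets $k=\lfloor(J-\tau)^+\rfloor$ if $A\le2n$, and $k=0$ otherwise. It then uses one of two modes.

- **Flat mode**, if $k=0$ or $J\le A-\log(1/\epsilon)$. Output a hash of $T$ whose schedule maps $1,\dots,k$ to $n$ and the other positions to $\infty$. The label is $M=\mathrm{flat}$.
- **Tree mode**, otherwise. Here $\ell\le A\le2n$, and the label is $M=K_n-k\in\mathcal M=\{0,\dots,2n\}$. Hash $T$ with $\pi_{S,T}$ to obtain $Z=(\mathbf R,W)$. Correct $Z$ as in Step 2, overwrite $W_1,\dots,W_M$ with fair bits, and output the result.

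Let $Y^0$ be the output when the correction is omitted and the other coins are unchanged. Given $(S,X,T,J)$, it is a hash of $T$ with a schedule $\Pi$ satisfying $|\Pi|=k$.

**Step 2: The correction and its cost.** Condition on $S=s$. Call $t$ *regular* if $\ell\le\log(1/P(t|s))\le2n$, and write $u_t=u_{t,\pi_{s,t}}$.

Let $\Xi$ consist of independent labels $M_t\sim P_{M|S=s,T=t}$, one for each regular $t$, and $2^\ell$ independent reference labels drawn from $P_{M|S=s}$. A label is sampled only when needed, and is charged $2n+3$ queries. Let $p_m(\Xi)$ be the frequency of $m$ among the reference labels, and put

$$f_m(z,\Xi)=\sum_{t\text{ regular}}P(t|s)\,u_t(z)\,\mathbf 1\{M_t=m\}.$$

In tree mode the encoder draws $\Xi$, with the entry $M_T$ set to its actual label. Summing over $T$ shows that $(Z,\Xi)$ has density $f_m$ with respect to $\mathsf Q=\mathsf U\times P_\Xi$ on $\{M=m\}$.

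To evaluate $f_m(z,\Xi)$, search the prefixes one checkpoint at a time. Retain a prefix $v$ of length $j$ if $P(v|s)\ge4^{-n}$ and its first $K_j$ hash equations hold at $z$. Under $\mathsf U$, this has probability at most $2^{-K_j}\le2^{\lambda+d}P(v|s)$.

Extending a retained prefix to the next checkpoint takes at most $2^d$ queries, and each retained regular string needs one label. The expected cost under $\mathsf U$ is thus at most $3n2^{\lambda+2d}=q/(10n^4)$. Call $z$ *cheap* if its cost is at most $q/(10n)$. Markov's inequality gives $\mathsf U(\text{not cheap})\le n^{-3}$.

Apply Lemma 3 with $\tilde f_m=f_m\mathbf 1\{z\text{ cheap}\}$, stopping any search that would exceed this cost. Each pair $(Z,\Xi)$ then costs at most $q/(5n)$ queries, including its reference labels. The expected total is at most

$$2n+2+(2n+2)\frac q{5n}\le q .$$

The corrected $Z$, and hence $Y$, is exactly uniform given $S=s$ and $M=m\in\mathcal M$.

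**Step 3: The correction is rarely used.** Under $\mathsf Q$, the variables $f_m$ and $p_m$ are independent and have the same mean. Also, $\sum_m\operatorname{Var}p_m\le2^{-\ell}$.

The tree schedules of distinct regular $t,t'$ have overlap $K_j(v)$, where $v$ is their longest common checkpoint prefix and $j$ is its length. The overlap is zero if there is no such prefix. Lemma 2 gives

$$\sum_m\operatorname{Var}f_m\le\sum_{t\text{ regular}}P(t|s)^22^{K_n(t)}+\sum_{j<n}\sum_{v}P(v|s)^2\big(2^{K_j(v)}-1\big)\le n2^{-\ell}.$$

Here $j$ runs over checkpoints. We used $P(t|s)2^{K_n(t)}\le2^{-\ell}$ and $P(v|s)(2^{K_j(v)}-1)\le2^{-\lambda}$.

By Lemma 3 and the Cauchy–Schwarz inequality,

$$\mathbb P(Y\ne Y^0)\le n^{-3}+\sqrt{(2n+1)(n+1)2^{-\ell}}\le2n^{-3}.$$

Since $\log|\mathcal Y|=2n(n+2)$, Fano's inequality gives $H(Y|Y^0)\le1/2$ for large $n$.

**Step 4: The two constraints.** Given $S=s$, the density of $Y$ with respect to $\mathsf U$ is

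$$1+\mathbb E\big[\mathbf 1\{\mathrm{flat}\}(u_{T,\Pi}-1)\,\big|\,s\big].$$

Two flat hashes overlap only if their strings agree. By Lemma 2, the $\chi^2$-divergence from $\mathsf U$ is at most

$$\mathbb E\big[\mathbf 1\{\mathrm{flat}\}\,2^{-A}(2^k-1)\,\big|\,s\big]\le2^{-\tau}\epsilon .$$

It follows that

$$I(Y;S)\le D(P_{Y|S}\|\mathsf U\,|P_S)\le\epsilon.\tag{10}$$

This includes $\epsilon=0$, where flat mode occurs only with $k=0$.

For the rate, let $k_j=|\{i:\Pi(i)\le j\}|$. We claim that every checkpoint $j$ with $k_j>0$ satisfies

$$k_j-B_j\le\rho(J)-\ell.\tag{11}$$

For $j=n$, this follows from $k\le J-\tau$. For $j<n$ the encoder is in tree mode, and

$$k_j=K_j-K_n+k\le(A_j-\lambda)-(A-\ell-1)+J-\tau .$$

Hence $k_j-B_j\le J-C-\log q-\ell$, which proves (11).

Let $e_x$ be the density of $Y^0$ given $X=x$. A conditionally independent copy of $T$ given $X$ shares the prefix $T^j$ with probability $2^{-B_j}$. If $j$ is the last checkpoint at which the copies agree, their overlap is at most $k_j$. Lemma 2 and (11) give

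$$\mathbb E[e_X(Y^0)\mid S,X,T,J]\le1+\sum_{j:\,k_j>0}2^{k_j-B_j}\le2^{\rho(J)}(1+n2^{-\ell}).$$

By Jensen's inequality, $I(Y^0;X)\le\mathbb E\log e_X(Y^0)\le r-1/2$. Therefore $I(Y;X)\le I(Y^0;X)+H(Y|Y^0)\le r$.

**Step 5: Utility.** The numbers $K_j/d$ for $j<n$ form a nondecreasing sequence of at most $n/d$ integers in $[0,2n/d]$. There are at most $2^{3n/d}$ such sequences. In either mode, $\Pi$ is specified by such a sequence and two integers in $[0,2n]$. Thus

$$H(\Pi)\le3n/d+2\log(2n+1).$$

By (10), $H(Y)\ge\log|\mathcal Y|-1$. Moreover,

$$H(Y|T)\le H(Y|Y^0)+H(\Pi)+\log|\mathcal Y|-\mathbb Ek .$$

Finally, $\mathbb E[A\mathbf 1\{A>2n\}]\le2^n\cdot2n4^{-n}\le1$, so $\mathbb Ek\ge\mathbb EJ-\tau-2$. We obtain

$$I(Y;T)\ge\mathbb EJ-\tau-H(\Pi)-4.\tag{12}$$

The loss is $O(d+n/d+\log n)$, which proves Theorem 1. ∎

**Step 6: The encoder of Corollary 2.** Let $J^*$ attain (8) with rate $r-1$. Use $J=(J^*-\log(1/\epsilon))^+$ and $\tau=\ell$. Only flat mode occurs, so $2n+2$ queries suffice and $H(\Pi)\le\log(2n+1)$. Steps 4 and 5 apply with $Y=Y^0$, and (12) gives

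$$I(Y;T)\ge\mathbb EJ^*-\log(1/\epsilon)-O(\log n).$$

## Appendix B

*Proof of Theorem 2.* Replace $\epsilon$ by $\max\{\epsilon,2^{-n}\}$. This preserves admissibility, and it does not change (5) because $A\le n$.

Let $\mathcal F$ be any set containing at least a fraction $2^{-4^n}$ of the tables, on all of which the encoder is admissible. Draw $F$ uniformly from $\mathcal F$. Its divergence from the uniform law on tables is at most $4^n$. It suffices to bound the average utility by $G^r_{\epsilon,q}+3\log n+O(1)$.

Let $P_F$ denote the law of $(S,X,T,Y)$ under table $F$. On tables outside $\mathcal F$, failure to halt counts as a special output. Write $\iota_T,\iota_X,\iota_S$ for the information densities of $Y$ with $T,X,S$ under $P_F$.

**Step 1: Reduction to a pointwise bound.** We will show that, except with probability $O(1/n)$,

$$\min\{\iota_T,A\}\le\max\Big\{A-\log\frac1\epsilon,\ C+\log q+\iota_X^+\Big\}+3\log n.\tag{13}$$

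By Lemma 1 and Markov's inequality, $\iota_T\le B+\iota_X^++3\log n$ except with probability $n^{-3}$. When both bounds hold, set $J=(\min\{\iota_T,A\}-3\log n)^+$. Otherwise set $J=0$.

Then $0\le J\le A$ and $\rho(J)\le\iota_X^+$. By (2) and (6), $\mathbb EJ\le G^r_{\epsilon,q}+1$. Using $A\le n$ and the first bound in (9),

$$\mathbb E\iota_T\le\mathbb EJ+3\log n+n\cdot O(1/n)+3,$$

as required.

Bound (13) is immediate if $\epsilon\ge n^{-3}$ or $q\ge2^n$. From now on, assume $2^{-n}\le\epsilon<n^{-3}$ and $q<2^n$.

**Step 2: Isolating one row.** Every oracle query can be answered by reading at most $n$ entries of $F$.

- If the event does not fix $S$, its probability and the conditional law of $(\mathcal I,\mathcal J,\Sigma,T)$ do not involve $F$. Sample these variables and compute $D$.
- If the event fixes $S=s$, check its consistency along the given prefix, and complete $T$ from left to right. No later conflict with $X$ can depend on $F$, because $X$ contains no scrambled position. A consistent event has probability $P(s)2^{-m}$, where $m$ is the number of positions outside $\mathcal I$ that it fixes.

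A *run* draws $S$ without using $F$, generates $T$ while reading $F_\Sigma(T^{i-1})$ for all $i\in[n]$, and then executes the encoder. For $F\in\mathcal F$, it reads at most $2nq\le4^n$ entries on average. Its *transcript* consists of its coins and the entries it reads.

Group the rows by the first $4n$ bits of their index, so that each group has $2^{7n}$ rows. Let $F^g$ be $F$ with group $g$ set to zero. Runs on $F$ and $F^g$ with the same coins agree unless the first reads group $g$. Hence the distance between $P_F$ and $P_{F^g}$, averaged over $g$, is at most $4^n/2^{4n}=4^{-n}$.

Let $F'$ be $F$ with the group of $\Sigma$ set to zero. Put $\theta=F_\Sigma$ and $\Gamma=(S,Y,F')$. Make three successive changes to the law of $(\Gamma,\theta)$.

1. Draw $Y$ from its marginal under $P_F$, independently of $S$. By Pinsker's inequality, this moves the law by at most $\sqrt\epsilon$.
2. Draw $Y$ from its marginal under $P_{F'}$ instead. This moves the law by at most $4^{-n}$.
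3. Replace $\theta$ by an independent uniform row. Given the other groups, a group has average divergence at most $4^n$ from uniform. Superadditivity over its rows and Pinsker's inequality bound the change by $\sqrt{4^n/2^{7n}}$.

Call the result the *null law*. It is within $O(\sqrt\epsilon)$ of the true law of $(\Gamma,\theta)$.

Define $\phi(t)=2^nP_F(t|Y)$ and $\phi'(t)=2^nP_{F'}(t|Y)$, taking an undefined posterior to be uniform. After the first change, the expected $\ell_1$ distance between these two posteriors is at most $4\cdot4^{-n}$. This follows by comparing the joint laws of $(T,Y)$ and their $Y$-marginals. Thus, under the true law,

$$\mathbb P\big(\max_t|\phi(t)-\phi'(t)|>1\big)\le4\cdot2^{-n}+\sqrt\epsilon=O(1/n).\tag{14}$$

**Step 3: Unread entries are almost uniform.** Let $\theta^\circ$ be $\theta$ with every entry not read by the run replaced by a fresh fair bit. We claim that

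$$(F',\text{transcript},\theta)\ \text{ and }\ (F',\text{transcript},\theta^\circ)\ \text{ have laws within }2\cdot2^{-n}.\tag{15}$$

Fix a group $g$ and reveal $F^g$. Perform $2^{4n}$ runs on the same $F$, with independent coins and with $\Sigma$ uniform in $g$. After each run, reveal the remaining entries of that run's row.

By the chain rule, the expected conditional divergences of the newly revealed bits from fair bits sum to at most $4^n$. So, for some index $i$, the entries revealed after run $i$ have expected divergence at most $4^{-n}$. Replacing them by fair bits moves the joint law by at most $2^{-n}$.

These are exactly the entries of its row that run $i$ did not read, unless an earlier run read that row. The row of run $i$ is uniform in $g$ and independent of the earlier runs. Averaged over $g$, this exception has probability at most $2^{4n}4^n/2^{7n}=2^{-n}$. Jointly with $F$, run $i$ has the law of the original run conditioned on group $g$. This proves (15).

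**Step 4: A sparse list.** Let $j$ be the first minimizer in (3), and let $\mathcal P=[j]\cup(\mathcal I\cap\mathcal J)$. Both are functions of $(\mathcal I,\mathcal J)$. For a function of $t$, a bar denotes its average over the coordinates outside $\mathcal P$.

Apply Lemma 1 under $P_F$ with $Z=X$ and $Z'=T_{\mathcal P}$. Take $Q(y|x,t_{\mathcal P})$ to be the average of $P_F(y|t)$ over the coordinates outside $\mathcal P$. Since $P_F(T_{\mathcal P}|X)=2^{-B_j}$, we get

$$\mathbb P\big(\bar\phi(T)>n2^{B_j+\iota_X}\big)\le1/n.\tag{16}$$

The function $\psi=(\phi'+1)/2$ is positive and has average one. Define

$$\mathcal L=\Big\{t:\ \psi(t)\ge\tfrac12n^3\epsilon\,2^A\ \text{ and }\ \psi(t)\ge\tfrac12n^2q\,2^{A-A_j}\,\bar\psi(t)\Big\}.$$

This list depends only on $(\mathcal I,\mathcal J,Y,F')$. It is empty if $j=n$.

Outside the exceptional events in (14) and (16),

$$\psi(T)\ge\tfrac12\,2^{\iota_T},\qquad\bar\psi(T)\le n2^{B_j+\iota_X^+}.$$

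Since $C=B_j+A-A_j$, failure of (13) then implies $T\in\mathcal L$. It remains to prove $\mathbb P(T\in\mathcal L)=O(1/n)$.

**Step 5: Counting hits.** Split the row $\theta$ into a top part $\theta_\top$, indexed by strings shorter than $j$, and blocks $\theta_v$ for $v\in\{0,1\}^j$. The block $\theta_v$ is indexed by the strings having $v$ as a prefix.

Call $t$ *consistent* if the equations of Example 1, applied to $t$ and $\theta$, give the vector $D$ in $S$. Call $v$ a *hit* if some consistent $t\in\mathcal L$ has prefix $v$. Let $N$ be the number of hits.

Given $(\Gamma,\theta_\top)$, whether $v$ is a hit depends only on $\theta_v$. Let $\beta_v$ be the probability of a hit when this block is uniform, and let $\mu=\sum_v\beta_v$.

Put $m=|(\mathcal I\setminus\mathcal J)\setminus[j]|$. The prefix $v$ and the vector $D$ determine $t_{\mathcal P}$ for every consistent extension of $v$. There are $2^{m+A-A_j}$ strings with this restriction. By the second condition defining $\mathcal L$ and Markov's inequality, at most $2^{m+1}/(n^2q)$ of them lie in $\mathcal L$. Each is consistent with probability at most $2^{-m}$. Therefore

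$$\beta_v\le\frac2{n^2q}.\tag{17}$$

The first condition gives $|\mathcal L|\le2^{n-A+1}/(n^3\epsilon)$. Under the null law, $D$ is uniform given all the other variables, so each $t$ is consistent with probability $2^{A-n}$. Under that law, the hits are also independent given $(\Gamma,\theta_\top)$. Hence

$$\mathbb E_{\rm null}(N-\mu)^2\le\mathbb E_{\rm null}N\le\frac2{n^3\epsilon}.$$

Set $w=1/(n\sqrt\epsilon)\ge1$. By Chebyshev's inequality and Step 2, the true law satisfies

$$\mathbb P(|N-\mu|>w)\le2/n+O(\sqrt\epsilon)=O(1/n).\tag{18}$$

Now resample, independently and uniformly, every block in which the run read an entry. Keep $\Gamma$ and $\theta_\top$ fixed. Let $\theta^*$ be the resulting row, $N^*$ its number of hits, and $N_{\rm new}$ the number of hits among the resampled blocks. By (17),

$$\mathbb EN_{\rm new}\le2nq\cdot\frac2{n^2q}=\frac4n .$$

If $T\in\mathcal L$, then $T^j$ was a hit, and its block was read while $T$ was generated. Thus

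$$N^*\le N-\mathbf 1\{T\in\mathcal L\}+N_{\rm new}.\tag{19}$$

If the same resampling is applied to $\theta^\circ$, all blocks become uniform and independent of $\Gamma$ and of the top part. By (15), the law of $(\Gamma,\theta^*)$ is therefore within $4\cdot2^{-n}$ of the true law of $(\Gamma,\theta_\top)$ combined with independent uniform blocks. The latter is within $O(\sqrt\epsilon)$ of the null law. Consequently, the laws of $(\Gamma,\theta^*)$ and $(\Gamma,\theta)$ are within $O(\sqrt\epsilon)$.

Let $\zeta(u)=\max\{-2w,\min\{u,2w\}\}$. Its range has length $4w$, so

$$\mathbb E\zeta(N-\mu)-\mathbb E\zeta(N^*-\mu)\le4w\cdot O(\sqrt\epsilon)=O(1/n).$$

The function $\zeta$ is nondecreasing and $1$-Lipschitz, and has slope one on $[-2w,2w]$. Hence (19) gives

$$\zeta(N-\mu)-\zeta(N^*-\mu)\ge\mathbf 1\{T\in\mathcal L,\ |N-\mu|\le w\}-N_{\rm new}.$$

Taking expectations and using (18) yields $\mathbb P(T\in\mathcal L)=O(1/n)$. This proves (13) and the theorem. ∎
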